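# Fixed points of asymptotically strict pseudocontractions in fixed dimension: optimal complexity under polynomial decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically $\kappa$-strict pseudocontraction, with constants $k_n\to1$, on a convex body in $\mathbb R^d$, where $d$ is fixed. If $k_n=1+Kn^{-a}$ with $K,a>0$, then $\Theta(\log^d(1/\varepsilon))$ evaluations of $T$ are necessary and sufficient in the worst case to find $x$ with $\|x-Tx\|\le\varepsilon$, with or without randomization. The upper bound needs only a Dini condition, which holds if $k_n-1$ is summable or is $O(\log^{-b}n)$ with $b>2$. Under this condition, one finite average of the iterates yields a mapping that has the same fixed points and is nonexpansive up to a small multiple of its displacements. Some rate of decay is necessary: if $d\ge2$, $k_n>1$ and $(k_n-1)\log n\to\infty$, deterministic algorithms need at least $\varepsilon^{-1/2+o(1)}$ evaluations.

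**Keywords:** Asymptotically strict pseudocontraction, asymptotically nonexpansive mapping, fixed point, oracle complexity.

**MSC:** 47H09, 65J15, 68Q25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. We write $F(T)$ for the set of fixed points of $T$. A convex body is a compact convex set with nonempty interior.

Fix $\kappa\in[0,1)$ and $\{k_n\}\subset[1,\infty)$ with $k_n\to1$. Let $\mathcal T$ be the class of mappings $T:C\to C$ such that

$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2,\quad \forall x,y\in C,\ n\ge1. \tag{1.1}$$

These are the asymptotically $\kappa$-strict pseudocontractions of Liu [15]. For $\kappa=0$ they are the asymptotically nonexpansive mappings of Goebel and Kirk [7].

Since Schu [17], the standard algorithms for these classes apply $T^n$ at step $n$. Mann-type methods usually assume $\sum(k_n-1)<\infty$, whereas projection methods need only $k_n\to1$; see [12]. Bin Dehaish, Bakodah, Latif and Qin [1] couple such a mapping with an equilibrium problem and a monotone inclusion. Their projection algorithm uses unsquared cuts

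$$\{z:\|y-z\|\le\|x-z\|+\delta\}, \tag{1.2}$$

where the tolerance $\delta$ involves $\sqrt{k_n}-1$ times a bound on the distance to all solutions. If $0<\delta<\|x-y\|$ and $\dim H\ge2$, this set is bounded by a hyperboloid and is not convex, although [1] treats it as convex. We use the form (1.2), but none of the results of [1].

We ask how fast any algorithm can be for this class. Let $N_{\rm det}(\varepsilon)$ be the least number of exact evaluations with which a deterministic algorithm finds, for every $T\in\mathcal T$, a point $x\in C$ with $\|x-Tx\|\le\varepsilon$. Define $N_{\rm ran}(\varepsilon)$ likewise for randomized algorithms with success probability at least $1/2$. The algorithm knows $C$, $\kappa$ and $\{k_n\}$, and only evaluations of $T$ are counted.

In fixed dimension, nonexpansive mappings need $\Theta(\log(1/\varepsilon))$ evaluations [9, 5]; see [3] for the maximum norm. General Lipschitz mappings need $\Theta(\varepsilon^{1-d})$ when $d\ge2$ [8, 2]. Diakonikolas [4] asks what lies between these regimes and obtains $O(1/\varepsilon)$ for a class of gradually expansive mappings. For asymptotically nonexpansive mappings with polynomially decaying $k_n-1$, the bounds known to us, such as those in [13], are at best polynomial in $1/\varepsilon$.

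We prove that under polynomial decay the answer is $\Theta(\log^d(1/\varepsilon))$. The main step is Theorem 2.1. It shows that a bounded number of evaluations gives a valid cut (1.2) with $\delta=\omega\|x-y\|$, for any prescribed $\omega>0$.

Several ingredients have earlier sources. The case $\kappa=0$ of Lemma 1.2 is an argument in the spirit of Lifshitz [14]. Nested bisection was used for the maximum norm in [18], and nested search underlies the lower bound for Tarski fixed points in [6]. Theorem 2.4 combines a moving singularity as in [8], logarithmic spirals [11], and the growing discs of Jerrard [10] and Sandier [16].

Put $A_n=I-T^n$. Then (1.1) reads

$$2\langle A_nx-A_ny,x-y\rangle\ge(1-\kappa)\|A_nx-A_ny\|^2-(k_n-1)\|x-y\|^2. \tag{1.3}$$

Hence all $T^n$ have a common Lipschitz constant $\Lambda\ge1$ depending only on $\kappa$ and $\sup k_n$. For $j\ge1$, let $X_j$ be a geometric random variable with $\mathbb P(X_j=n)=2^{-j}(1-2^{-j})^{n-1}$, $n\ge1$. Define

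$$G_jx=\mathbb E A_{X_j}x,\qquad r_j(x)=\big(\mathbb E\|A_{X_j}x\|^2\big)^{1/2},\qquad \eta_j=\mathbb E(k_{X_j}-1).$$

Then $\eta_j\to0$, and $G_j+\eta_jI$ is monotone. Our Dini condition is

$$\sum_{j\ge1}\sqrt{\eta_j}<\infty. \tag{D}$$

It holds if $\sum(k_n-1)<\infty$, since then $\eta_j=O(2^{-j})$. It also holds if $k_n-1=O(\log^{-b}n)$ with $b>2$, since splitting the expectation at $2^{j/2}$ gives $\eta_j=O(j^{-b})$.

The following two lemmas prepare for Theorem 2.1.

**Lemma 1.1.** *For $T\in\mathcal T$, $x\in C$ and $j,n\ge1$:*

(a) $\|G_jT^nx\|\le\Lambda r_j(x)$ *and* $r_j(x)^2\le2r_{j+1}(x)^2$;

(b) $\|A_nx\|\le3\Lambda^2(1+2^{-j}n)\,r_j(x)$;

(c) $G_{j+1}x=G_jx+\mathbb E\,G_j(T^{X_{j+1}}x)$.

*Proof.* For (a), use $\|A_lT^nx\|\le\Lambda\|A_lx\|$ and $\mathbb P(X_j=l)\le2\,\mathbb P(X_{j+1}=l)$.

If $n\le2^j$, then $\mathbb E\|A_{n+X_j}x\|^2\le4r_j(x)^2$ and $\|A_nx\|\le\|A_{n+X_j}x\|+\Lambda\|A_{X_j}x\|$. So $\|A_nx\|\le3\Lambda r_j(x)$. Splitting a general $n$ into pieces of length at most $2^j$ gives (b).

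Finally, $X_{j+1}$ has the law of $X_j+\xi X_{j+1}$, where $\xi$ is uniform on $\{0,1\}$ and the three variables are independent. Thus $G_{j+1}x=\frac12G_jx+\frac12\big(G_{j+1}x+\mathbb E\,G_j(T^{X_{j+1}}x)\big)$, which is (c). □

**Lemma 1.2.** *Suppose that $\kappa=0$ or $\dim H<\infty$. There are $\Gamma$ and $j_0$, depending only on $\kappa$, $\{k_n\}$ and, if $\kappa>0$, on $\dim H$, such that*

$$r_j(x)\le\Gamma\|G_jx\|,\quad\forall T\in\mathcal T,\ x\in C,\ j\ge j_0.$$

*Proof.* First let $\kappa=0$, and let $X,X'$ be independent copies of $X_j$. The variables $\min(X,X')$ and $|X-X'|$ are independent, and the latter, when nonzero, has the law of $X_j$. Therefore

$$r_j(x)^2-\|G_jx\|^2=\tfrac12\mathbb E\|T^Xx-T^{X'}x\|^2\le\tfrac12(1+2\eta_j)\,r_j(x)^2 .$$

So $\Gamma=2$ works once $\eta_j\le1/4$.

Now let $H=\mathbb R^d$ and suppose that the assertion fails. After translating and rescaling, we obtain mappings $T_i:C_i\to C_i$ satisfying (1.1) and indices $j_i\to\infty$ with $r_{j_i}(0)=1$ and $G_{j_i}0\to0$. Put $\lambda_i=2^{-j_i}$, and take all limits in $i$ along a free ultrafilter.

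Let $K$ be the closed convex set of limits of points $y_i\in C_i$. Let $\mathcal S$ consist of the mappings $U(\lim y_i)=\lim T_i^{n_i}y_i$ with $0<\lim\lambda_in_i<\infty$. By Lemma 1.1(b), $\mathcal S$ is a well-defined commutative semigroup of $\Lambda$-Lipschitz self-mappings of $K$. Its members satisfy

$$2\langle(I-U)y-(I-U)z,y-z\rangle\ge(1-\kappa)\|(I-U)y-(I-U)z\|^2. \tag{1.4}$$

By Lemma 1.1(b), the laws of $T_i^{X_{j_i}}0$ have uniform exponential tails. Their limit $\nu$ has mean $0$ and second moment $1$, and its support $O$ lies in $\overline{\mathcal S0}$. The law of $n_i+X_{j_i}$ is at most $(1-\lambda_i)^{-n_i}$ times that of $X_{j_i}$, so $UO\subset O$ for every $U\in\mathcal S$.

*Step 1: $\|U^q0\|=O(\sqrt q)$ for each $U\in\mathcal S$.* Drop the indices $i$ and $j_i$. Put $z_n=T^n0$ and $m_n=z_n-Gz_n$. Then $m_{n-1}=m_n+\lambda Gz_n$, so

$$\|m_n\|^2\le\|m_{n-1}\|^2+2\lambda\big(\|Gz_n\|^2-\langle Gz_n,z_n\rangle\big).$$

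Here $\|Gz_n\|\le\Lambda$. Also $\langle Gz_n,z_n\rangle\ge\langle G0,z_n\rangle-\eta\|z_n\|^2\ge-o(1)$, uniformly for bounded $\lambda n$. Hence $\|z_n\|\le\Lambda+\Lambda\sqrt{2\lambda n}+o(1)$, which proves the claim.

*Step 2: $O$ is bounded.* Suppose that $z_l\in O$, $\|z_l\|\to\infty$ and $z_l/\|z_l\|\to e$. For $U\in\mathcal S$, commutativity gives $\|z-U^qz\|\le\Lambda\|U^q0\|$ on $O$. By (1.4),

$$\langle U^tz_l-U^{t+1}z_l+U0,\;U^tz_l\rangle\ge0.$$

Divide by $\|z_l\|$, sum over $0\le t<q$, and let $l\to\infty$. This gives $q\langle U0,e\rangle\ge-\Lambda\|U^q0\|$, so $\langle U0,e\rangle\ge0$ by Step 1. Thus $\langle\cdot,e\rangle\ge0$ on $O$. Since $\nu$ has mean zero, $O\perp e$, contrary to the choice of $e$.

It follows that $\mathcal S$ has bounded orbits. Its closure $\overline{\mathcal S}$ under locally uniform convergence is a compact commutative semigroup satisfying (1.4), and $O\subset\overline{\mathcal S}0$. For $U\in\overline{\mathcal S}$, the mapping $\kappa I+(1-\kappa)U$ is nonexpansive. Hence $F(U)$ is closed and convex, and it is $\overline{\mathcal S}$-invariant by commutativity.

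*Step 3: each $U\in\overline{\mathcal S}$ has a fixed point in each nonempty closed convex invariant set $K'\subset K$.* The cluster points of $\{U^q\}$ form a compact semigroup, which contains an idempotent $R$. The set $K''=K'\cap F(R)$ is nonempty, closed, convex and invariant. Each $y\in K''$ is a cluster point of $\{U^qy\}$.

Fix $y_0\in K''$. For $\tau>0$, the contraction principle gives $y_\tau\in K''$ with $y_\tau+\tau(I-U)y_\tau=y_0$. If $y_\tau$ has a cluster point as $\tau\to\infty$, that point is fixed. Otherwise $\|y_\tau\|\to\infty$, and $(y_\tau-y_0)/\|y_\tau-y_0\|\to e$ along a sequence. For $y\in K''$ and large $\tau$, (1.4) gives

$$\langle y-Uy,y_\tau-y\rangle\le-\tau^{-1}\langle y_\tau-y_0,y_\tau-y\rangle\le0.$$

So $\langle Uy-y,e\rangle\ge0$ on $K''$, and recurrence forces equality. Then $y_\tau-y_0=\tau(Uy_\tau-y_\tau)\perp e$, a contradiction.

To finish, the restriction of $\nu$ to $O\setminus\{0\}$ is nonzero and has mean zero. Since the dimension is finite, $0$ is a convex combination of finitely many nonzero vectors $U_l0$ with $U_l\in\overline{\mathcal S}$. By repeated use of Step 3, these $U_l$ have a common fixed point $p$. But (1.4) gives $\langle U_l0,p\rangle>0$ for every $l$, a contradiction. □

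## 2. Main results

**Theorem 2.1.** *Assume (D), and suppose that $\kappa=0$ or $\dim H<\infty$. For every $\omega\in(0,1)$ there are $j,m\in\mathbb N$ and $\gamma,c_0>0$ with the following property. For every $T\in\mathcal T$, put*

$$\bar T=\mathbb E\,T^{\min(X_j,m)},\qquad \Phi x=P_C\big(x-\gamma(I-\bar T)P_Cx\big),\quad x\in H.$$

*Then $\Phi$ is $2$-Lipschitz, $F(\Phi)=F(T)$, and for all $x,z\in H$,*

$$\|\Phi x-\Phi z\|\le\|x-z\|+\omega\big(\|x-\Phi x\|+\|z-\Phi z\|\big), \tag{2.1}$$

$$\|\Phi x-T\Phi x\|\le c_0\|x-\Phi x\|. \tag{2.2}$$

*Proof.* Below, $c$ denotes constants depending only on $\Lambda$, $\Gamma$ and $\{k_n\}$. Put $B_j=G_j+N_C$, so that $B_j+\eta_jI$ is monotone. Since $x-G_jx\in C$, every $u\in B_jx$ satisfies $\|G_jx\|\le\|u\|$. Thus $r_j(x)\le\Gamma\|u\|$ for $j\ge j_0$. Define

$$\delta_j=\sum_{i\ge1}2^{-|i-j|/2}\big(\sqrt{\eta_i}+2^{-i}\big).$$

Then $\eta_j\le\delta_j^2$, $\sum\delta_j<\infty$ and $2^{-1/2}\le\delta_{j+1}/\delta_j\le2^{1/2}$.

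*Step 1: passing from $B_j$ to $B_{j+1}$.* Let $u\in B_jx$ with $j\ge j_0$. The mapping $G_{j+1}+6\delta_j^2I$ is Lipschitz and strongly monotone on $C$. Solving the corresponding variational inequality gives $y\in C$ and $u'\in B_{j+1}y$ with

$$u'-2u=-6\delta_j^2(y-x). \tag{2.3}$$

Put $y'=T^{X_{j+1}}y$. By Lemma 1.1(c), $u'-2u=(v-u)+\mathbb E(G_jy'-u)$ for some $v\in B_jy$. We have $\langle v-u,y-x\rangle\ge-\delta_j^2\|y-x\|^2$ and

$$\langle G_jy'-u,y-x\rangle\ge-\delta_j^2\|y'-x\|^2-\big(\|G_jy'\|+\|u\|\big)\|y-y'\|.$$

By Lemmas 1.1(a) and 1.2, $\|G_jy'\|\le c\|u'\|$ and $\mathbb E\|y-y'\|^2\le c\|u'\|^2$. Hence

$$\langle u'-2u,y-x\rangle\ge-3\delta_j^2\|y-x\|^2-c\big(\|u\|+\|u'\|\big)^2.$$

With (2.3), this gives $\delta_j\|y-x\|\le c(\|u\|+\|u'\|)$. For large $j$, (2.3) then yields $\|u'\|\le3\|u\|$, and so

$$\|y-x\|\le c\|u\|/\delta_j,\qquad\|u'/2-u\|\le c\,\delta_j\|u\|. \tag{2.4}$$

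*Step 2: an angle inequality.* Let $j$ be large and put $\tau^2=\sum_{i\ge j}\delta_i\le1$. Take $u\in B_jx$ and $w\in B_jz$, and put $s=\|u\|+\|w\|$ and $R=\|x-z\|$. We claim that

$$\langle u-w,x-z\rangle\ge-c\,\tau sR. \tag{2.5}$$

We may assume $sR>0$. Iterating Step 1 from both pairs gives $2^lu_l\in B_{j+l}x_l$ and $2^lw_l\in B_{j+l}z_l$ for $l\ge0$. The numbers $D_l=2^ls/\delta_{j+l}$ grow with ratios in $[\sqrt2,2\sqrt2]$. Summing (2.4) therefore gives

$$\|u_l-u\|+\|w_l-w\|\le c\tau^2s,\qquad\|x_l-x\|+\|z_l-z\|\le cD_l.$$

Choose the least $l$ with $D_l\ge\tau R$. Either $l=0$ or $D_l\le3\tau R$, so in both cases $\|x_l-x\|+\|z_l-z\|\le c\tau R$. Moreover,

$$2^{-l}\eta_{j+l}\le\delta_{j+l}\,s/D_l\le\tau s/R.$$

Monotonicity of $B_{j+l}+\eta_{j+l}I$ now gives $\langle u_l-w_l,x_l-z_l\rangle\ge-c\tau sR$, and (2.5) follows.

*Step 3: truncation.* Put $\omega_0=\omega/5$, and fix $j$ so large that $c\tau\le\omega_0$ in (2.5). By Lemmas 1.1(b) and 1.2, for large $m$,

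$$\|(I-\bar T)y-G_jy\|\le6\Lambda^2\Gamma\,\mathbb E\big[(1+2^{-j}X_j)\mathbf 1_{X_j>m}\big]\,\|G_jy\|\le\omega_0\|G_jy\|.$$

Choose a rational $\gamma$ with $0<\gamma\le\omega_0/(1+\Lambda)$. Then $\Phi$ is $(1+\omega_0)$-Lipschitz.

For $y=\Phi x$, write $x-y=\gamma(I-\bar T)P_Cx+n$ with $n\in N_C(y)$, and put $u=\gamma G_jy+n\in\gamma B_jy$. Since $\|P_Cx-y\|\le\|x-y\|$, we have $\|x-y-u\|\le\omega_0(\|x-y\|+\|u\|)$. Consequently

$$\|u\|\le2\|x-y\|,\qquad\|x-y-u\|\le3\omega_0\|x-y\|.$$

Do the same for $z$ and apply (2.5). We obtain

$$\langle(x-\Phi x)-(z-\Phi z),\Phi x-\Phi z\rangle\ge-\omega\big(\|x-\Phi x\|+\|z-\Phi z\|\big)\|\Phi x-\Phi z\|,$$

which implies (2.1) by the Cauchy–Schwarz inequality. Finally, $\|y-Ty\|\le6\Lambda^2\Gamma\|G_jy\|\le12\Lambda^2\Gamma\gamma^{-1}\|x-y\|$. This is (2.2), and it gives $F(\Phi)\subset F(T)$. The reverse inclusion is immediate. □

One value of $\Phi$ costs $m$ evaluations of $T$. We next turn (2.1) into an algorithm.

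**Theorem 2.2.** *Let $C\subset\mathbb R^d$ be compact and convex, and assume (D). Then $N_{\rm det}(\varepsilon)=O(\log^d(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on $d$, $\kappa$ and $\{k_n\}$.*

*Proof.* Put $\theta_k=(64d^25^d)^k\omega$, where $\omega$ is chosen so that $\theta_d<1/d$. Take $\Phi$ from Theorem 2.1, and put $V=I-\Phi$ and $\varepsilon'=\varepsilon/c_0$. Then $V$ is $3$-Lipschitz, and (2.1) gives

$$\langle Vx-Vz,x-z\rangle\ge-\omega\big(\|Vx\|+\|Vz\|\big)\|x-z\|. \tag{2.6}$$

Call $x$ a *$\theta$-solution* on a box $Q=\prod[a_i,b_i]$ if $x\in Q$ and

$$V_i(x)(x_i-t)\le\theta\|Vx\|\,|x_i-t|,\quad\forall i,\ \forall t\in[a_i,b_i].$$

Define a procedure $\mathrm{Solve}(Q)$ by recursion on $k=\dim Q$. For $k=0$, it returns the only point of $Q$. For $k\ge1$, put $\theta=\theta_{k-1}$, $\beta=8d\theta$ and $Q'=Q$. While $\operatorname{diam}Q'>\omega\varepsilon'/3$, repeat the following.

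1. Choose a longest side of $Q'$, with index $i$, length $h$ and midpoint $t$. Let $x=\mathrm{Solve}(Q'\cap\{z_i=t\})$.
2. If $|V_i(x)|\le\beta\|Vx\|$, return $x$.
3. Otherwise intersect $Q'$ with $\{z_i\le t+h/4\}$ if $V_i(x)>0$, and with $\{z_i\ge t-h/4\}$ if $V_i(x)<0$.

If the loop ends, evaluate $V$ at some $x'\in Q'$ and return a vertex of $Q'$ minimizing $\langle Vx',\cdot\rangle$. We evaluate $V$ at every returned point. As soon as a point with $\|Vx\|\le\varepsilon'$ is met, the whole computation halts and outputs $\Phi x$. This output is correct by (2.2).

We claim that, unless the computation halts, $\mathrm{Solve}(Q)$ returns a $\theta_k$-solution on $Q$. This is clear for $k=0$. For $k\ge1$, the returned point $z$ is a $\beta$-solution on the final box $Q'$, by induction or by the Lipschitz bound.

Let $E$ be the set of indices $i$ such that $z$ lies on a facet of $Q'$ created by a cut in coordinate $i$, and $-V_i(z)$ points outward across that facet. For $i\notin E$, the defining inequality holds with constant $\beta$ on the whole $i$th side of $Q$.

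Order $E$ by the times of these cuts. Take $i\in E$, and let $x$ and $h$ be the point and the length belonging to its cut. Then $|x_i-z_i|=h/4$ and $\|x-z\|_\infty\le h$, and $x$ satisfies all earlier cuts. Therefore

$$\langle Vx,x-z\rangle\le(d\theta-\beta/4)h\|Vx\|=-d\theta h\|Vx\|,$$

$$\langle Vz,z-x\rangle\le h\Big(-\tfrac14|V_i(z)|+d\beta\|Vz\|+\sum_{l\in E\text{ later than }i}|V_l(z)|\Big).$$

Add these and use (2.6) with $\omega\le\theta$. This gives

$$|V_i(z)|\le8d\beta\|Vz\|+4\sum_{l\in E\text{ later than }i}|V_l(z)|.$$

Backward induction along $E$ yields $|V_i(z)|\le5^d\cdot8d\beta\|Vz\|=\theta_k\|Vz\|$, which proves the claim.

Run the procedure on a cube containing $C$. If it returned $z$ without halting, then $\Phi z\in C$ would give

$$\|Vz\|^2=\langle Vz,z-\Phi z\rangle\le\sqrt d\,\theta_d\|Vz\|^2,$$

which is impossible. So it halts. Any $d$ consecutive passes through a loop multiply the longest side by at most $3/4$. Each loop thus has $O(\log(1/\varepsilon))$ passes, and the recursion has depth $d$. □

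The exponent $d$ cannot be lowered, however fast the polynomial decay is.

**Theorem 2.3.** *Let $C\subset\mathbb R^d$ be a convex body, and suppose that $k_n\ge1+Kn^{-a}$ for all $n$, where $K,a>0$. Then $N_{\rm ran}(\varepsilon)\ge c_1\log^d(1/\varepsilon)$ for all small $\varepsilon$, where $c_1=c_1(d,a)>0$. This holds for every $\kappa$, including $\kappa=0$.*

*Proof.* After translating and rescaling, assume that $C$ contains the unit ball. Let $M=2^\ell$ be large in terms of $d$, $a$ and $K$.

*Step 1: the mappings.* Let $\varrho(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\varrho(t)=0$ otherwise. Put $h_i=M^{-3i}$. The *nodes of level $i$* are the points of $h_i\mathbb Z^{i-1}$, so level $1$ has a single node. Give each node of each level a value $a_\nu\in[0,1]$. On $Y=[-2,2]^d$ define

$$\varrho_\nu(y)=\prod_{l<i}\varrho\Big(\frac{y_l-\nu_l}{h_i}\Big),\qquad\phi_i(y)=\sum_{\nu\text{ of level }i}a_\nu\varrho_\nu(y),\qquad u_i=y_i-\phi_i(y).$$

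The weights $\varrho_\nu(y)$ of a level sum to $1$. At most $2^d$ of them are nonzero, and we call the corresponding nodes *active* at $y$.

Fix a nondecreasing $C^1$ function $\psi$ with $\psi(t)=\operatorname{sign}t$ for $|t|\ge1$. Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Put

$$f_i(y)=y_i+2\psi(Mu_i)\prod_{l>i}\chi(Mu_l).$$

Then $|f_i|\le4$ and $\|Df\|\le M^{3d+2}$. Moreover,

$$|u_i|\ge1/M\ \text{ and }\ |u_l|\le2/M\text{ for all }l>i\quad\Longrightarrow\quad f_i\operatorname{sign}u_i\ge1. \tag{2.7}$$

Fix an integer $q\ge12a+10$, and put $\lambda_{d+1}=M^{-3d-2}$ and $\lambda_i=\lambda_{i+1}^q$. The mapping $y\mapsto(y_i-\lambda_if_i(y))_i$ preserves $Y$. In the coordinates $x_i=y_i\sqrt{\lambda_1/(4d\lambda_i)}$, it becomes a self-mapping $T_0$ of a box $Q$ inside the unit ball. Its Jacobian entries are

$$\delta_{il}-\sqrt{\lambda_i\lambda_l}\,\partial_lf_i.$$

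Set $T=T_0P_Q$, so that $T^n=T_0^nP_Q$.

*Step 2: $T\in\mathcal T$.* One iteration changes $\phi_i$ by at most $\lambda_i/2$, because $\phi_i$ depends only on $y_1,\dots,y_{i-1}$. It thus changes $u_i$ by at most $5\lambda_i\le1/M$. Also $|u_i|\le3$. By (2.7), once $|u_l|\le2/M$ holds permanently for all $l>i$, it holds permanently for $l=i$ after $7/\lambda_i$ further steps. Hence, along any orbit,

$$|u_l|\le2/M\quad\text{for all }l>i\text{ at all times }t\ge8/\lambda_{i+1}. \tag{2.8}$$

Let $W_i(n)$ denote any product, along $n$ consecutive points of an orbit, of the Jacobian blocks with row and column indices at least $i$. We prove by downward induction on $i$ that, for $n\ge1$,

$$\|W_i(n)\|\le2(1-\lambda_i)^n,\qquad\|W_i(n)\|\le1+(d-i)M^{-1}n^{-a}. \tag{2.9}$$

For $i=d$, each factor is a number in $[0,1-\lambda_d]$. For $i<d$, write $\lambda=\lambda_i$, $\mu=\lambda_{i+1}$ and $\gamma=\sqrt\lambda\,\mu^{-3}$. The block at time $t$ has the form

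$$\begin{pmatrix}\alpha_t&v_t^{\top}\\ w_t&D_t\end{pmatrix},\qquad|\alpha_t-1|\le\lambda/\mu,\qquad\|v_t\|,\|w_t\|\le\sqrt\lambda/\mu,$$

and products of consecutive $D_t$ are of type $W_{i+1}$. By (2.8), $v_t=0$ and $0\le\alpha_t\le1-\lambda$ for $t\ge8/\mu$.

Let $(\xi_t,\zeta_t)$ be the successive images of a unit vector $(\xi_0,\zeta_0)$, and put $\Xi=\sup_t(1-\lambda)^{-t}|\xi_t|$. This supremum is attained at some $t\le8/\mu$. Variation of constants gives

$$\|\zeta_n-W_{i+1}(n)\zeta_0\|\le\frac{2\sqrt\lambda}{\mu}\,\Xi\sum_{t<n}(1-\mu)^{n-1-t}(1-\lambda)^t\le\gamma\,\Xi(1-\lambda)^n. \tag{2.10}$$

For $t\le8/\mu$, it follows that

$$|\xi_t|\le|\xi_0|+8\mu^4\gamma^2\Xi+8\mu\gamma\big(2\|\zeta_0\|+\gamma\Xi\big),$$

while $(1-\lambda)^t\ge1-8\mu^5\gamma^2$. Hence

$$\Xi\le(1+\gamma^2)\big(|\xi_0|+\gamma\|\zeta_0\|\big). \tag{2.11}$$

By (2.10) and (2.11), $\|W_i(n)\|\le\max\{1,\|W_{i+1}(n)\|\}+4\gamma$. If $n\le3\mu^{-6}$, the choice of $q$ gives $4\gamma\le M^{-1}n^{-a}$, and $\lambda n\le3\gamma^2$ is small. This proves (2.9) for such $n$.

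If $n\ge3\mu^{-6}$, then $\|W_{i+1}(n)\|\le\frac12(1-\lambda)^n$. Using $(|\xi_0|+\gamma\|\zeta_0\|)^2\le(1+2\gamma^2)(\xi_0^2+\frac12\|\zeta_0\|^2)$, we get

$$\xi_n^2+\|\zeta_n\|^2\le(1-\lambda)^{2n}\Big[(1+2\gamma^2)\Xi^2+\tfrac12\|\zeta_0\|^2\Big]\le e^{6\gamma^2}(1-\lambda)^{2n}.$$

The last expression is at most $1$, since $\lambda n\ge3\gamma^2$. This proves (2.9). Taking $i=1$ gives $\operatorname{Lip}(T^n)^2\le(1+dM^{-1}n^{-a})^2\le k_n$.

*Step 3: what the queries reveal.* Take the largest $\ell$ with $\varepsilon<\lambda_1/(2\sqrt d)$. Then $\ell$ is comparable to $\log(1/\varepsilon)$. We may replace every query by its projection onto $Q$, since this preserves the answer and does not increase the residual. If the residual is at most $\varepsilon$, then $\|f\|_\infty<1$, and (2.7) gives $|u_i|<1/M$ for all $i$.

Let the $a_\nu$ be independent and uniform on $[0,1]$. Fix a deterministic algorithm with $N\le M$ queries, counting its output as the last query. We disclose the values gradually. Let $I_\nu$ be the current interval of possible values of $a_\nu$, and put $J_i(y)=\sum\varrho_\nu(y)I_\nu$, summed over level $i$. A node is *open* if its value has been fully disclosed. Process each query $y$ at the levels $i=d,d-1,\dots,1$ as follows.

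1. If $\operatorname{dist}(y_i,J_i(y))\ge3/M$, stop.
2. Otherwise, if no active node is open, make a *trial*. In each round, disclose one more binary digit of every active node. End the trial when $\operatorname{dist}(y_i,J_i(y))\ge4/M$ or some node has had $\ell$ digits disclosed. Such a node is *exhausted* and is opened. If no node was exhausted, stop.
3. If processing has not stopped, open all active nodes and pass to the next level.

A stop at level $i$ shows that $|u_i|\ge3/M$ and determines the sign of $u_i$. At that moment all $u_l$ with $l>i$ are known. So the disclosed data always determine $f(y)$. Conditionally on these data, the values of the unopened nodes are independent and uniform on their intervals.

Let $\Delta=|J_i(y)|$ at the start of a trial. The conditional density of $\phi_i(y)$ is at most $2^d/\Delta$. If the trial continues after $g$ rounds, then $2^{-g}\Delta\ge2/M$, and so $|y_i-\phi_i(y)|\le3\cdot2^{-g}\Delta$. This has probability at most $6\cdot2^{d-g}$. A trial therefore discloses at most $b=2^d(d+5)$ digits in conditional expectation. If $t_i$ and $e_i$ count the trials and the exhausted nodes of level $i$, then

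$$\ell\,\mathbb Ee_i\le b\,\mathbb Et_i,\qquad t_d\le N. \tag{2.12}$$

Next we show that $t_i\le e_{i+1}+e_i$ for $i<d$. Each query opens nodes of level $i+1$ only by exhaustion or within sup-distance $2h_{i+1}$ of an open node. So every query that reaches level $i$ has $(y_1,\dots,y_i)$ within $2Nh_{i+1}$ of an exhausted node of level $i+1$. Assign the query to such a node.

For two queries assigned to the same node, the values of $\operatorname{dist}(y_i,J_i(y))$ at any given moment differ by $O(Nh_{i+1}/h_i)=O(M^{-2})$, which is less than $1/M$. Once one of these queries has had a trial without exhaustion, all later ones stop at rule 1. At most $e_i$ trials end with exhaustion, which proves the inequality.

For $\ell\ge2b$, (2.12) now gives $\mathbb Ee_1\le(2b/\ell)^dN$. A successful output passes all levels, which forces $e_1=1$. Averaging over the random choices of a randomized algorithm, success probability $1/2$ requires $N\ge\frac12(\ell/2b)^d$. The same bound is trivial if $N>M$. □

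The assumption $k_n\to1$ alone, as in [1], does not suffice for Theorem 2.2.

**Theorem 2.4.** *Let $C\subset\mathbb R^d$ be a convex body with $d\ge2$. Suppose that $k_n>1$ for all $n$ and $(k_n-1)\log n\to\infty$. Then, for every $\kappa$ and every $b>0$, $N_{\rm det}(\varepsilon)\ge\varepsilon^{-1/2+b}$ for all small $\varepsilon$.*

*Proof.* By composing with the projection onto a planar disc in $C$ and rescaling, we may take $C$ to be the unit disc of $\mathbb C$. Since $b$ is arbitrary, it suffices to let $b<1/2$ and defeat $N=\lfloor\varepsilon^{-1/2+b}\rfloor$ queries, the last of which is the output. Put $\sigma=2\varepsilon$ and $\rho=10^{-3}/N$. Here $c$ denotes absolute constants.

*Step 1: the answers.* Let $s_j=10\rho j$. The *$j$th cross* is the set of points whose real or imaginary part is within $4\rho$ of $s_j$. Start with $j_0=0$. Upon the query $z_t$, let $j_t$ be the least index above $j_{t-1}$ whose cross misses $z_1,\dots,z_t$. Each point lies in at most two crosses, so $j_N\le3N$.

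Put $p_t=(1+\mathrm i)s_{j_t}$. Join $p_{t-1}$ to $p_t$ by a horizontal segment followed by a vertical one. This builds a staircase with vertices $q_0=0,q_1,\dots,q_{2N}=p$, where $|p|<0.043$. Let $\chi_l$ be a $(1/\rho)$-Lipschitz function with values in $[0,1]$, equal to $1$ within distance $\rho$ of $[q_{l-1},q_l]$ and to $0$ beyond distance $2\rho$. Define

$$\alpha_l(z)=\operatorname{Arg}\frac{z-q_l}{z-q_{l-1}},\qquad\theta_t=\sum_{l\le2t}(\chi_l-1)\alpha_l,\qquad W_t(z)=\frac{p_t-z}{|p_t-z|}\,e^{\mathrm i\theta_t(z)}.$$

Answer the query with $z_t+\sigma W_t(z_t)$. The fields $W_t$ and $W_{t-1}$ agree outside the supports of $\chi_{2t-1}$ and $\chi_{2t}$, and these supports miss the earlier queries. So all answers agree with $W=W_N$. All queries are at distance at least $4\rho$ from $p$.

Write $\theta=\theta_N$. At each point at most two $\chi_l$ are nonzero, and a monotone staircase subtends a total angle of at most $2\pi$. Hence $|\theta|\le4\pi$. Also $|\theta(z)|<0.1$ for $|z|\ge1/2$. With $\chi_0=\chi_{2N+1}=1$, we have almost everywhere

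$$\nabla\theta=\sum_{l=1}^{2N}\alpha_l\nabla\chi_l+\sum_{l=0}^{2N}(\chi_l-\chi_{l+1})\nabla\arg(z-q_l).$$

The second sum has at most six nonzero terms, and its $l$th coefficient vanishes within distance $\rho$ of $q_l$. So $\theta$ is $(c/\rho)$-Lipschitz.

Every answer has residual $\sigma>\varepsilon$. It remains to find $T\in\mathcal T$ that gives these answers.

*Step 2: a change of variables.* Put $t_*=b\log(1/\varepsilon)$. Start with closed discs of radius $\sigma$ about the queries. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of their radii. Between mergers, let each radius grow according to $\dot r=r$. Stop at time $t_*$. The final radii sum to $R=N\sigma e^{t_*}$, and $R/\rho\le c\varepsilon^b$.

Between mergers, each disc sweeps out an annulus $r'\le|z-a|\le r''$. Associate with it the homeomorphism that is the identity for $|z-a|\ge r''$ and otherwise equals

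$$z\mapsto a+(z-a)\exp\Big(-\mathrm i\,\frac{\theta(a)}{t_*}\log\frac{r''}{\max\{r',|z-a|\}}\Big).$$

Let $g$ be the composition of these mappings, the earliest being applied first. At almost every point, at most one factor fails to be locally rigid, and that factor has shear at most $4\pi/t_*$. So $g$ and $g^{-1}$ are $(1+4\pi/t_*)$-Lipschitz. They preserve each final disc and fix all other points.

For a query $z$, let $a_t(z)$ and $r_t(z)$ be the centre and radius of its disc at time $t$. On the disc of radius $\sigma$ about $z$, the mapping $g$ is a rigid motion with rotation angle $-\Theta(z)$, where

$$\Theta(z)=\frac1{t_*}\int_0^{t_*}\theta(a_t(z))\,dt.$$

The distance from $z$ to the boundary of its disc grows at rate $r_t(z)$ and does not decrease at mergers. Hence $\int(r_t(z)+r_t(z'))\,dt\le|z-z'|$ over the period in which two queries $z,z'$ lie in different discs. Since $|a_t(z)-a_t(z')|\le|z-z'|+r_t(z)+r_t(z')$, we obtain

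$$|\Theta(z)-\theta(z)|\le c\,r_{t_*}(z)/\rho,\qquad|\Theta(z)-\Theta(z')|\le c|z-z'|/\rho. \tag{2.13}$$

*Step 3: the mapping.* Let $v(w)=(p-w)/|p-w|$ and $Sw=w+\min\{\sigma,|p-w|\}v(w)$, with $Sp=p$. The mapping $S$ is nonexpansive, being the proximal mapping of $\sigma|\cdot-p|$. Let $\mathcal U$ be the union of the open discs obtained by doubling the final radii. Put $E=0$ outside $\mathcal U$, and for each query $z$ put

$$E(g(z))=\sigma\big(e^{\mathrm i(\theta(z)-\Theta(z))}v(z)-v(g(z))\big).$$

For small $\varepsilon$, the set $\mathcal U$ is at distance at least $3\rho$ from $p$, so $v$ is $(1/\rho)$-Lipschitz on it. By (2.13), $|E(g(z))|\le c\sigma r_{t_*}(z)/\rho$, and $E$ is $(c\sigma/\rho)$-Lipschitz where it is defined. By Kirszbraun's theorem, $E$ extends to $\mathbb C$ with the same Lipschitz constant. Every point is within $4R$ of the complement of $\mathcal U$, so $|E|\le c\sigma R/\rho=o(\sigma)$.

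Define $T=g^{-1}\circ(S+E)\circ g$. At each query,

$$(S+E)(g(z))=g(z)+\sigma e^{-\mathrm i\Theta(z)}W(z)=g(z+\sigma W(z)),$$

so $T$ gives the prescribed answers.

We have $|Tz-z|\le2\sigma$ everywhere. Near the annulus $3/4\le|z|\le1$, we have $\|Dg^{-1}-I\|\le0.1+o(1)$ almost everywhere. On this annulus, also $|v(g(z))+z/|z||\le0.1$, and therefore $|Tz-z+\sigma z/|z||\le\sigma/2$. Thus $T$ maps $C$ into $C$.

Each application of $S+E$ either reaches $p$ or reduces the distance to $p$ by at least $0.9\sigma$. So $T^n$ is constant on $C$ for $n\ge1/\varepsilon$, and an orbit of $S+E$ visits $\overline{\mathcal U}$ at most $6R/\sigma$ times. The local Lipschitz constant of $S+E$ is at most $1+c\sigma/\rho$ on $\overline{\mathcal U}$ and at most $1$ elsewhere. Hence, for all $n$,

$$\operatorname{Lip}(T^n)^2\le(1+4\pi/t_*)^4e^{cR/\rho}\le1+\frac{c}{b\log(1/\varepsilon)}.$$

The hypothesis gives $\log(1/\varepsilon)\min_{n\le1/\varepsilon}(k_n-1)\to\infty$. Therefore $T\in\mathcal T$ for small $\varepsilon$. □

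Theorems 2.2 and 2.3 together determine the complexity under polynomial decay.

**Corollary 2.5.** *Fix a convex body $C\subset\mathbb R^d$ and $\kappa\in[0,1)$, and let $k_n=1+Kn^{-a}$ with $K,a>0$. Then both $N_{\rm det}(\varepsilon)$ and $N_{\rm ran}(\varepsilon)$ are $\Theta(\log^d(1/\varepsilon))$ as $\varepsilon\to0$. In particular, on Euclidean unit balls no bound polynomial in $d$ and $\log(1/\varepsilon)$ is possible, even for $\kappa=0$ and $k_n=1+n^{-2}$.*

The upper bound can also be attained without knowing the constants.

**Corollary 2.6.** *Let $C\subset\mathbb R^d$ be compact and convex. There is one deterministic algorithm, independent of $\kappa$ and $\{k_n\}$, with the following property. For every $T:C\to C$ satisfying (1.1) and (D), its output $x_N$ after $N$ evaluations satisfies*

$$\|x_N-Tx_N\|\le c_2\exp\big(-c_3N^{1/d}\big),$$

*where $c_2,c_3>0$ depend only on $C$, $\kappa$ and $\{k_n\}$.*

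*Proof.* Enumerate the triples $(j,m,\gamma)$ with $\gamma>0$ rational. For the $l$th triple, run the procedure of Theorem 2.2 successively with $\varepsilon'=2^{-2^s}$, $s=1,2,\dots$, and give it a share $2^{-l}$ of all evaluations. Every run has bounded length, even for an unsuitable triple. Evaluate $T$ at each output and keep the best one. Some triple satisfies Theorem 2.1, and its first $s$ runs cost $O(2^{sd})$ evaluations. □

**Remark 2.7.** The common solution problem of [1] contains the fixed point problem as the case $A=0$, $B=N_C$, $F=0$. So both lower bounds apply to it. Our upper bound concerns the fixed point problem alone, and its constant is not explicit when $\kappa>0$. For $k_n-1$ of order $\log^{-b}n$ and $d\ge2$, the deterministic complexity is polylogarithmic if $b>2$ and at least polynomial if $0<b<1$. The range $1\le b\le2$ is not settled here.
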